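**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof of Self-Adaptive Implicit Methods for Continuous Monotone Variant Variational Inequalities

Ge and Han (2009) proved the convergence of exact and inexact self-adaptive implicit methods for a solvable variant variational inequality in $\mathcal R^n$ with a continuous monotone mapping. Their theorem allows any relaxation factor in $(0,2)$, summable relative changes of the parameter $\beta$, and square-summable relative errors. We give a short, self-contained proof under the same conditions. The triangle inequality and one Cauchy–Schwarz inequality in the plane absorb both perturbations. This yields a quantity that is nonincreasing from the first iteration, and the convergence of both methods follows at once. We also show that continuity, which the original proof uses without listing it, cannot be omitted.

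## 1. Introduction

Given a nonempty closed convex set $\Omega\subseteq\mathcal R^n$ and a mapping $F:\mathcal R^n\to\mathcal R^n$, the variant variational inequality $\mathrm{VVI}(\Omega,F)$ asks for a point $u$ with

$$F(u)\in\Omega,\qquad (v-F(u))^\top u\ge 0,\quad \forall v\in\Omega. \tag{1.1}$$

It arises from the classical variational inequality [1] by exchanging the roles of the point and its image.

He [2] introduced an implicit method for a class of problems containing (1.1). Each iteration solves, possibly approximately, a system of equations that depends on a fixed parameter $\beta$. He, Liao, and Wang [3] let $\beta$ vary in the case of classical variational inequalities. Ge and Han [4] carried this strategy over to (1.1). Their main result is the convergence of the exact method [4, Theorem 3.3] and, more generally, of the inexact one [4, Theorem 4.2].

The exact method is a relaxed Douglas–Rachford iteration with variable stepsize, and such iterations have since been analyzed in Hilbert spaces. Lorenz and Tran-Dinh [5] treated the unrelaxed iteration, following the approach of Svaiter [6]. Atenas, Bauschke, Dao, and Tam [7] developed a framework of relocated fixed-point iterations, and its extension by Atenas, Dao, and Tam [8] allows variable relaxation. These convergence theorems concern iterations without errors.

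In this paper we prove both theorems of [4] by one argument, which relies on no result from these papers. We keep the distance measure of [4], but estimate the two perturbations before squaring. We also use a single projection inequality both to obtain descent and to identify the limit. The hypotheses are the following.

*Assumption A.* The set $\Omega^*$ of solutions of (1.1) is not empty.

*Assumption B.* $F$ is monotone: $(F(u)-F(u'))^\top(u-u')\ge0$ for all $u,u'\in\mathcal R^n$.

*Assumption C.* $F$ is continuous.

Only A and B are listed in [4], but C is used there to pass to the limit in equation (3.21). The theorem is false without it (Example 4.1).

Section 2 records two elementary inequalities. Section 3 states the methods and proves their convergence. Section 4 discusses Assumption C and compares the proof with earlier ones, and Section 5 concludes.

## 2. Preliminaries

Fix a symmetric positive definite matrix $M$. Throughout, the inner product and the norm are those induced by $M$:

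$$\langle x,y\rangle:=x^\top My,\qquad \|x\|:=\langle x,x\rangle^{1/2}.$$

In particular, $\langle x,M^{-1}y\rangle=x^\top y$. With $P_\Omega$ the projection onto $\Omega$ in this norm, the residual is

$$e(u,\beta):=F(u)-P_\Omega\left[F(u)-\beta M^{-1}u\right]. \tag{2.1}$$

**Lemma 2.1.** *Let $u,u'\in\mathcal R^n$, $\beta>0$, and $e=e(u,\beta)$. Then*

$$F(u)-e\in\Omega,\qquad \left\langle F(u)-e-v,\ \beta M^{-1}u-e\right\rangle\le0,\quad\forall v\in\Omega, \tag{2.2}$$

*and, under Assumption B,*

$$\beta\left\|M^{-1}(u-u')\right\|\le\left\|F(u)-F(u')+\beta M^{-1}(u-u')\right\|. \tag{2.3}$$

*Proof.* The point $p=F(u)-e$ is the projection of $x=F(u)-\beta M^{-1}u$. Hence $\|p+t(v-p)-x\|^2$ is minimal on $[0,1]$ at $t=0$, and its derivative there, $2\langle v-p,p-x\rangle$, is nonnegative. This is (2.2). For (2.3), square the right side: the cross term $2\beta(F(u)-F(u'))^\top(u-u')$ is nonnegative. □

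## 3. Implicit Methods and Convergence Analysis

### 3.1. Self-Adaptive Exact and Inexact Implicit Methods

The algorithm of [4] reads as follows.

(S0) Take $u^0\in\mathcal R^n$, $\beta_0>0$, $\gamma\in(0,2)$, and nonnegative sequences $\{\tau_k\}$, $\{\eta_k\}$ with $\sum\tau_k<\infty$ and $\sum\eta_k^2<\infty$.

(S1) With $e^k:=e(u^k,\beta_k)$, find $u^{k+1}$ such that

$$\left\|F(u^{k+1})-F(u^k)+\beta_kM^{-1}(u^{k+1}-u^k)+\gamma e^k\right\|\le\eta_k\|e^k\|. \tag{3.1}$$

(S2) Choose any $\beta_{k+1}\in[\beta_k/(1+\tau_k),\,(1+\tau_k)\beta_k]$, increase $k$ by one, and return to (S1).

The exact method is the case $\eta_k\equiv0$, and the self-adaptive rule [4, (3.13)] is one way to make the choice in (S2). As usual, we consider an infinite run of the algorithm.

*Remark 3.1.* Put

$$c:=\frac{\gamma(2-\gamma)}2>0,\qquad q_k:=(1+\tau_k)^2\left(1+\frac{\eta_k^2}{c}\right),\qquad w_k:=\prod_{j\ge k}q_j.$$

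The conditions in (S0) give $1\le w_k\le w_0<\infty$, and (S2) gives

$$|\beta_{k+1}-\beta_k|\le\tau_k\beta_k,\qquad \beta_0/w_0\le\beta_k\le w_0\beta_0. \tag{3.2}$$

### 3.2. Convergence

For $u^*\in\Omega^*$, define

$$V_k(u^*):=w_k\left\|F(u^k)-F(u^*)+\beta_kM^{-1}(u^k-u^*)\right\|^2.$$

**Lemma 3.2.** *Under Assumption B, for every $u^*\in\Omega^*$ and every $k\ge0$,*

$$V_{k+1}(u^*)\le V_k(u^*)-c\|e^k\|^2. \tag{3.3}$$

*Proof.* Write $a^k=F(u^k)-F(u^*)$, $b^k=M^{-1}(u^k-u^*)$, and $d^k=a^k+\beta_kb^k$. Taking $v=F(u^*)$ in (2.2) at $(u^k,\beta_k)$, and $v=F(u^k)-e^k$ in (1.1) at $u^*$, we get

$$\langle a^k-e^k,\ \beta_kM^{-1}u^k-e^k\rangle\le0\le\langle a^k-e^k,\ \beta_kM^{-1}u^*\rangle.$$

Thus $\langle a^k-e^k,\beta_kb^k-e^k\rangle\le0$. Since $\langle a^k,b^k\rangle\ge0$, this gives $\langle d^k,e^k\rangle\ge\|e^k\|^2$, and so

$$\|d^k-\gamma e^k\|^2\le\|d^k\|^2-2c\|e^k\|^2. \tag{3.4}$$

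Let $s=a^{k+1}+\beta_kb^{k+1}$. Condition (3.1) says that $s$ lies within $\eta_k\|e^k\|$ of $d^k-\gamma e^k$. By (3.2) and (2.3), we also have $\|d^{k+1}-s\|\le\tau_k\beta_k\|b^{k+1}\|\le\tau_k\|s\|$. The triangle inequality, the Cauchy–Schwarz inequality in $\mathcal R^2$, and (3.4) now give, in turn,

$$\begin{aligned}
\|d^{k+1}\|^2&\le(1+\tau_k)^2\left(\|d^k-\gamma e^k\|+\eta_k\|e^k\|\right)^2\\
&\le q_k\left(\|d^k-\gamma e^k\|^2+c\|e^k\|^2\right)\\
&\le q_k\left(\|d^k\|^2-c\|e^k\|^2\right).
\end{aligned} \tag{3.5}$$

Multiply by $w_{k+1}$ and use $w_{k+1}q_k=w_k\ge1$. □

**Theorem 3.3** (Ge and Han). *Under Assumptions A–C, every sequence $\{u^k\}$ generated by (S0)–(S2), exact or inexact, converges to a solution of $\mathrm{VVI}(\Omega,F)$.*

*Proof.* For every $u^*\in\Omega^*$, (2.3) and (3.2) give

$$\|M^{-1}(u^k-u^*)\|\le(w_0/\beta_0)\,V_k(u^*)^{1/2}. \tag{3.6}$$

Since $\Omega^*\neq\emptyset$, (3.3) and (3.6) show that $e^k\to0$ and that $\{u^k\}$ is bounded. By (3.2), some subsequence of $(u^k,\beta_k)$ converges to a pair $(\bar u,\bar\beta)$ with $\bar\beta>0$. Passing to the limit in (2.2) along it gives $F(\bar u)\in\Omega$ and $\bar\beta\,(F(\bar u)-v)^\top\bar u\le0$ for all $v\in\Omega$. Hence $\bar u\in\Omega^*$.

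The sequence $V_k(\bar u)$ is therefore nonincreasing. It tends to $0$ along the subsequence, so it tends to $0$. By (3.6), $u^k\to\bar u$. □

## 4. Discussion

Nothing in this section is needed for the proof above.

### 4.1. The Continuity Assumption

*Example 4.1.* Let $n=2$, $M=I$, and $\Omega=\{0\}$, so that (1.1) is the equation $F(u)=0$ and $e(u,\beta)=F(u)$. Define $F(x,y)=(f(x,y),0)$, where

$$f(x,y)=\begin{cases}-1,&\text{if } x<0\text{ or }(x,y)=(0,0),\\ x,&\text{otherwise.}\end{cases}$$

Since $x<x'$ implies $f(x,y)\le f(x',y')$ for all $y,y'$, the mapping $F$ is monotone. Also $\Omega^*=\{(0,y):y\ne0\}$, so Assumptions A and B hold.

With $\gamma=1$ and $\beta_k\equiv1$, the exact step is $F(u^{k+1})+u^{k+1}=u^k$. From $u^0=(1,0)$ it produces $u^k=(2^{-k},0)$, whose limit is not a solution. The rule [4, (3.13)] keeps $\beta_k=1$ along this sequence, so the example applies to that rule too.

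### 4.2. Comparison with Earlier Proofs

Several ingredients are not new.

- The vector $d^k$ and the derivation of (3.4) are those of [4, Lemmas 2.4 and 3.2], which build on [2, 3].
- The factor $1+\tau_k$ for a change of parameter appears in [4, (3.7)] and, as a Lipschitz constant, in [7, Proposition 3.2].
- Rescaling by a product to obtain a monotone sequence is the device behind the Robbins–Siegmund lemma [9].
- Reusing the descent inequality at a cluster point is the standard Fejér argument; see [10].

The simplification lies in (3.5), which treats both perturbations in one chain, and in the double use of (2.2). The table shows what they replace. Numbers in the middle column refer to [4].

| Task | Ge and Han [4] | This paper |
|---|---|---|
| Inexact solves | Lemma 4.1 and (4.3)–(4.12), with two weighted Young inequalities and a threshold index $k_0$ | One Cauchy–Schwarz inequality, valid for all $k$ |
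| Change of $\beta$ | Upper and lower quadratic estimates, (3.7) and (3.27) | The triangle inequality |
| Boundedness and $e^k\to0$ | (3.14)–(3.19) | The decrease of $V_k$ |
| Cluster points are solutions | Lemmas 2.1 and 2.3, both quoted from other papers, and continuity of the projection | A limit in the projection inequality already used |
| Uniqueness of the cluster point | (3.22)–(3.28) | The decrease of $V_k$ again |

To compare with the Douglas–Rachford analyses, take $M=I$ and $z=F(u)+\beta u$. The Douglas–Rachford operator of $F^{-1}$ and the normal cone of $\Omega$, with stepsize $\beta$, maps $z$ to $z-e(u,\beta)$.

Thus [5, Theorem 3.1] covers the case $\gamma=1$, $\eta_k\equiv0$. Its proof uses a descent estimate, an auxiliary boundedness lemma, a separate summation, a quoted closedness result, and a second quasi-Fejér estimate in the limiting metric.

The result [8, Theorem 3.5] allows relaxation. To apply it, one needs the averagedness of the Douglas–Rachford operator, its continuity in the stepsize, and the relocator properties established in [7]. Its proof then invokes the Robbins–Siegmund lemma, a parametric demiclosedness principle, and an Opial-type lemma.

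Those theorems treat more general operators, and part of their machinery serves weak convergence, which we do not address. For the theorem of [4], however, they would still need an additional argument for the errors in (3.1). The proof in Sections 2 and 3 includes these errors and uses no resolvents, no maximal monotonicity, and no nonexpansiveness of the projection.

## 5. Conclusions

For a solvable variant variational inequality with a continuous monotone mapping, the convergence of both methods of Ge and Han follows from the single inequality (3.3). The proof keeps the full range of $\gamma$, an arbitrary symmetric positive definite $M$, and the original conditions on $\{\tau_k\}$ and $\{\eta_k\}$. Because (3.3) holds from $k=0$, it also gives the explicit bound $\sum_{k\ge0}\|e^k\|^2\le V_0(u^*)/c$ for the inexact method.

## References

[1] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems, Vols. I and II*, Springer, New York, NY, USA, 2003.

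[2] B. S. He, "Inexact implicit methods for monotone general variational inequalities," *Mathematical Programming*, vol. 86, no. 1, pp. 199–217, 1999.

[3] B. S. He, L. Z. Liao, and S. L. Wang, "Self-adaptive operator splitting methods for monotone variational inequalities," *Numerische Mathematik*, vol. 94, no. 4, pp. 715–737, 2003.

[4] Z. Ge and D. Han, "Self-adaptive implicit methods for monotone variant variational inequalities," *Journal of Inequalities and Applications*, vol. 2009, Article ID 458134, 20 pages, 2009.

[5] D. A. Lorenz and Q. Tran-Dinh, "Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence," arXiv:1801.03765, 2018.

[6] B. F. Svaiter, "A simplified proof of weak convergence in Douglas-Rachford method to a solution of the underlying inclusion problem," arXiv:1809.00967, 2018.

[7] F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam, "Relocated fixed-point iterations with applications to variable stepsize resolvent splitting," *SIAM Journal on Optimization*, vol. 36, no. 3, pp. 1297–1325, 2026. Numbering as in arXiv:2507.07428.

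[8] F. Atenas, M. N. Dao, and M. K. Tam, "Variable stepsize distributed forward-backward splitting methods as relocated fixed-point iterations," arXiv:2601.15531, 2026.

[9] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, New York, NY, USA, 1971.

[10] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Analysis*, vol. 78, pp. 17–31, 2013.
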